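# The Best Possible Residual for Monotone Quasi-Variational Inequalities with a Common Solution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection-like methods for quasi-variational inequalities are analysed under two assumptions: one solution lies in every constraint set, and every feasible point $x$ lies in $K(x)$. We determine the smallest residual that can be guaranteed under these assumptions, uniformly over finite dimensions. In our setting the feasible set is compact and convex, contains all constraint sets, and is known only through them. The operator is known, monotone and bounded by $G$ on that set, and $K$ is $\ell$-Lipschitz in the Hausdorff distance. After $N\ge4$ evaluations of $K$, the optimal worst-case residual is, up to absolute constants,
$$G\min\{\ell/\ln N,\ 1/\sqrt N\}.$$
The lower bound holds for all randomized methods, even for an affine skew-symmetric operator and even if each evaluation reveals the whole set $K(x)$. The upper bound is attained by a deterministic inertial method with exact subproblem solves. Thus, for any fixed $\ell>0$, neither inertia nor anchoring recovers the rate $1/N$ known for a fixed constraint set.

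**Keywords:** Hilbert's inequality; Inertial method; Lower bound; Projection-like method; Quasi-variational inequality

## 1. Introduction

In a generalized Nash game, the choices open to each player depend on the choices of the others. For smooth convex costs and convex constraints, the equilibria solve a quasi-variational inequality (QVI): find $x\in K(x)$ such that
$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K(x)\tag{1.1}$$
(see [1]). The accuracy of a point is commonly measured by the residual
$$r(x):=\|x-P_{K(x)}(x-F(x))\|,$$
which vanishes exactly at the solutions.

In 2010, Zhang et al. [2] introduced projection-like methods for (1.1) that need no strong monotonicity. They assume a *common solution*, that is, a point which lies in every constraint set and solves the variational inequality over their union. In 2022, Dechboon et al. [3] added an inertial step. Their experiments take about half as many iterations, but they give no rate.

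On the other hand, much larger gains are possible when $K$ is constant. For a monotone Lipschitz operator, anchoring gives a residual of order $1/N$ after $N$ steps, as shown by Yoon and Ryu [4] without constraints and by Cai et al. [5] with constraints. One may therefore ask how far the method of [3] can be accelerated, at least when the set moves slowly.

The earlier results on moving sets that we know do not answer this question. The linear rates of Alizadeh and Jalilzadeh [6] require quadratic growth and a contraction condition. The bounds of Jordan et al. [7] concern explicitly given linear constraints. Bernasconi et al. [8] proved that monotone QVIs are PPAD-hard, but without assuming a common solution. The recent lower bounds of Yao et al. [9] concern a fixed set accessed through linearizations.

In this paper, we answer the question for the class described in the abstract and defined in Section 3. If $\mathcal E_N(G,\ell)$ is the least worst-case expected residual after $N\ge4$ evaluations of $K$, then
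$$\frac{G}{4800}\min\Big\{\frac{\ell}{\ln N},\frac1{\sqrt N}\Big\}\le \mathcal E_N(G,\ell)\le 3\pi G\min\Big\{\frac{\ell}{\ln N},\frac1{\sqrt N}\Big\}.\tag{1.2}$$
Two evaluations already give the residual $G\ell$. Below that level, the cost of accuracy $\varepsilon$ grows exponentially in $G\ell/\varepsilon$ until it reaches the order $G^2/\varepsilon^2$. In particular, a modulus as small as $\ln N/\sqrt N$ is as hard as an arbitrarily large one.

The lower bound also applies to the larger pseudo monotone class of [3], whereas the upper bound uses monotonicity. Both bounds count evaluations of $K$ and not arithmetic operations.

The logarithm comes from the triangular matrix of ones. Its connection with Hilbert's inequality is classical (see Kwapień and Pełczyński [10]). We use the factorization of Bennett [11], which was rediscovered by Fichtenberger et al. [12]. Hiding directions in a maximum of linear functions goes back to Nemirovski and Yudin [13]; see [14] for randomized methods. The new ingredients are the probing step of Algorithm 1 and the slowly moving constraint map of Example 4.1.

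Section 2 collects the tools. Section 3 gives the model, the algorithm and the upper bound. Section 4 constructs the worst-case examples and proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a finite-dimensional Euclidean space and $d_H$ is the Hausdorff distance. For a nonempty closed convex set $C$, the projection $z=P_C(p)$ satisfies
$$\langle p-z,y-z\rangle\le0\quad\text{for all }y\in C.\tag{2.1}$$
We also use the consequence of Minty's lemma that a continuous monotone variational inequality on a compact convex set has a compact convex solution set [15].

**Lemma 2.1** (Hilbert's inequality). *For $d_1,\dots,d_n\in\mathcal H$,*
$$\sum_{j=1}^n\Big\|\sum_{i=1}^n\frac{d_i}{i-j+1/2}\Big\|^2\le\pi^2\sum_{i=1}^n\|d_i\|^2 .$$

*Proof.* The numbers $1/(k+1/2)$, $k\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi\exp(-\mathrm it/2)$ on $(0,2\pi)$. This function has modulus $\pi$. Apply Parseval's identity in each coordinate. □

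**Lemma 2.2** ([11, 12]). *The numbers $\rho_k=4^{-k}\binom{2k}{k}$ satisfy $\sum_{l=0}^k\rho_l\rho_{k-l}=1$ and $\rho_k^2\le1/(k+1)$.*

*Proof.* The identity follows by squaring $\sum\rho_kt^k=(1-t)^{-1/2}$. The inequality follows by induction from $\big(\frac{2k+1}{2k+2}\big)^2\le\frac{k+1}{k+2}$. □

**Lemma 2.3.** *Let $g$ be uniform on the unit sphere of $\mathbb R^M$ and let $N\le M$. For $s=1,\dots,N$, let $w_s\in\mathbb R^M$ be a measurable function of $\langle w_1,g\rangle,\dots,\langle w_{s-1},g\rangle$. Then, for $\gamma>0$,*
$$\mathbb P\big(|\langle w_s,g\rangle|>\gamma\|w_s\|\text{ for some }s\big)\le N/(M\gamma^2).$$

*Proof.* Orthonormalize the $w_s$ successively to obtain $o_1,\dots,o_N$, adding a new unit vector whenever $w_s$ lies in the preceding span. Given the first $s-1$ numbers $\langle o_i,g\rangle$, the vector $o_s$ is determined, and the component of $g$ orthogonal to $o_1,\dots,o_{s-1}$ is uniform on a sphere. Hence $(\langle o_s,g\rangle)_{s\le N}$ is distributed as the first $N$ coordinates of $g$. Its squared norm has mean $N/M$ and exceeds $\gamma^2$ on the stated event. Markov's inequality finishes the proof. □

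## 3. Main results

Let $G,\ell>0$. An *instance* consists of a space $\mathcal H$, a compact convex set $X\subseteq\mathcal H$, a point $x_0\in X$, a continuous mapping $F:\mathcal H\to\mathcal H$, and a mapping $K$ that assigns a nonempty closed convex set $K(x)\subseteq X$ to each $x\in\mathcal H$. We impose the following assumptions.

**(A1)** There is $x^*\in\bigcap_xK(x)$ such that $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in\bigcup_xK(x)$.

**(A2)** $F$ is monotone on $X$, and $\|F(x)\|\le G$ for $x\in X$.

**(A3)** $x\in K(x)$ for every $x\in X$.

**(A4)** $d_H(K(x),K(y))\le\ell\|x-y\|$ for all $x,y\in\mathcal H$.

Assumptions (A1) and (A3) are those of [3]. Assumptions (A2) and (A4) are quantitative strengthenings of the pseudo monotonicity and continuity assumed there. Note that $X=\bigcup_xK(x)=\{x:x\in K(x)\}$.

An *$N$-query method* is given $\mathcal H,F,x_0,G$ and $\ell$. It adaptively chooses at most $N$ points $x\in\mathcal H$, receives the entire set $K(x)$ for each, and returns a point $\hat x\in\mathcal H$. It may use random numbers and any measurable computation. We put
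$$\mathcal E_N(G,\ell):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,r(\hat x),$$
where the supremum includes all finite dimensions.

As in the iterations of [2, 3], the constraints are accessed only through $K$. This matters: if $X$ itself were given, one could simply solve the variational inequality on $X$.

The algorithm starts by freezing the constraint set at $x_0$. Let
$$S:=\{s\in K(x_0):\langle F(s),y-s\rangle\ge0\text{ for all }y\in K(x_0)\},\qquad \Omega:=\operatorname{conv}\{(s,F(s)):s\in S\}.$$
Both sets are compact and convex, and $x^*\in S$.

Choose $c$ in the relative interior of $S$ and $t>0$ with $c+t(c-S)\subseteq S$, and put $\theta=t/(1+t)$. For $y\in X$ and $s\in S$, the point $c+\theta(y-s)$ equals $(1-\theta)(c+t(c-s))+\theta y$. Therefore
$$c+\theta(X-S)\subseteq X.\tag{3.1}$$
Finally, write $z(x):=P_{K(x)}(x-F(x))$ and $h_k:=\sum_{j=1}^k1/(j-\frac12)$.

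---

**Algorithm 1** An Inertial Probing Method

**Initialization:** Take $n\ge1$ and $\varepsilon>0$. Query $K(x_0)$, form $\Omega,c,\theta$, and set $\tau=\theta\varepsilon/h_n$.

**For** $k=1,\dots,n$:

1. Query $K(p_k)$, where
$$p_k=c+\tau m_k,\qquad m_k=\sum_{i<k}\frac{d_i}{k-i-1/2}.$$
2. Let $(s_k,f_k)$ minimize $\|f\|$ over the set $\Omega_k$ of pairs $(s,f)\in\Omega$ such that $\langle f,y-c\rangle\ge0$ for every $y$ in every set received so far.
3. Set
$$x_k=\frac1{h_k}\sum_{j\le k}\frac{s_j}{k-j+1/2},$$
and query $K(s_k)$ and $K(x_k)$.
4. If $s_k$ or $x_k$ has residual at most $\varepsilon$, return it. Otherwise set $d_k=(z(x_k)-x_k)/r(x_k)$.

**Return** a point of least residual among all $s_k$ and $x_k$.

---

Step 1 is the inertial step. It uses the past residual directions to choose where to examine the constraints. The first lemma shows that $\Omega$ can replace the graph of $F$ on $S$.

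**Lemma 3.1.** *Suppose that (A1)–(A3) hold and let $(x,f)\in\Omega$. Then*

(a) *$x\in S$, and $\langle f,s-s'\rangle=0$ for all $s,s'\in S$;*

(b) *$\langle f,z(x)-x\rangle\le-r(x)^2$.*

*Proof.* For $s,s'\in S$, the numbers $\langle F(s),s'-s\rangle$ and $\langle F(s'),s-s'\rangle$ are nonnegative. Their sum is nonpositive by monotonicity, so both vanish. Thus every $F(s)$ with $s\in S$ is orthogonal to $S-S$, and (a) follows by convexity.

Write $(x,f)=\sum_j\lambda_j(s^j,F(s^j))$ as a convex combination with $s^j\in S$. For $\kappa\in(0,1]$ put $y_\kappa=x+\kappa(z(x)-x)\in X$. By monotonicity and (a),
$$\langle F(y_\kappa),y_\kappa-s^j\rangle\ge\langle F(s^j),y_\kappa-s^j\rangle=\kappa\langle F(s^j),z(x)-x\rangle .$$
Average with the weights $\lambda_j$, divide by $\kappa$ and let $\kappa\to0$. This gives
$$\langle f,z(x)-x\rangle\le\langle F(x),z(x)-x\rangle.$$
The right side is at most $-r(x)^2$, by (2.1) with $y=x\in K(x)$. □

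Put $G_*:=\|F(x^*)\|\le G$. By (A1) and Lemma 3.1(a), the pair $(x^*,F(x^*))$ belongs to every $\Omega_k$. So Step 2 is well defined and $\|f_k\|\le G_*$.

**Lemma 3.2.** *Suppose that (A1)–(A4) hold. If $p_k$ is defined and $y\in X$, then*
$$\langle f_k,y-c\rangle\ge-G_*\ell\,\|y-p_k\|.$$

*Proof.* Since $y\in K(y)$, there is $y'\in K(p_k)$ with $\|y-y'\|\le\ell\|y-p_k\|$. Step 2 gives $\langle f_k,y'-c\rangle\ge0$, and the claim follows from $\|f_k\|\le G_*$. □

Since $p_1=c$, we may take $k=1$ and $y=c+\theta(z(s_1)-s_1)$, which lies in $X$ by (3.1). Together with Lemma 3.1(b), this yields
$$r(s_1)\le G_*\ell.\tag{3.2}$$
The point $s_1$ is found with only two queries.

**Theorem 3.3.** *Suppose that (A1)–(A4) hold. Algorithm 1 makes at most $3n+1$ queries and returns a point $\hat x\in X$ with*
$$r(\hat x)\le\max\Big\{\varepsilon,\ G_*\min\Big\{\frac{\pi\ell}{\ln(n+1)},\frac1{\sqrt n}\Big\}\Big\}.$$

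*Proof.* We may assume that the algorithm does not stop in Step 4.

First consider the points $x_i$. Since $r(x_i)>\varepsilon$, the point $x_i+\varepsilon d_i$ lies on the segment from $x_i$ to $z(x_i)$. Hence $\varepsilon d_i\in X-S$. Define the counterpart of $m_j$ formed from the later directions,
$$\widehat m_j:=\sum_{i=j}^n\frac{d_i}{i-j+1/2}.$$
Its coefficients sum to at most $h_n$, and $X-S$ is convex and contains $0$. So $(\varepsilon/h_n)\widehat m_j\in X-S$, and (3.1) gives $c+\tau\widehat m_j\in X$. By Lemma 3.2,
$$\langle f_j,\widehat m_j\rangle\ge-G_*\ell\,\|\widehat m_j-m_j\|.$$
Observe that $\widehat m_j-m_j=\sum_{i=1}^nd_i/(i-j+\frac12)$ and $\|d_i\|=1$. Lemma 2.1 and the Cauchy–Schwarz inequality therefore give
$$\sum_{j=1}^n\langle f_j,\widehat m_j\rangle\ge-\pi G_*\ell n.\tag{3.3}$$

Now put $\bar f_i=h_i^{-1}\sum_{j\le i}f_j/(i-j+\frac12)$, so that $(x_i,\bar f_i)\in\Omega$. Exchanging the order of summation and using Lemma 3.1(b),
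$$\sum_{j=1}^n\langle f_j,\widehat m_j\rangle=\sum_{i=1}^nh_i\langle\bar f_i,d_i\rangle\le-\sum_{i=1}^nh_i\,r(x_i).\tag{3.4}$$
Since $h_i\ge1+\ln(i+1)$, we have $\sum_ih_i\ge n+\ln((n+1)!)\ge n\ln(n+1)$. Thus (3.3) and (3.4) imply
$$\min_ir(x_i)\le\frac{\pi G_*\ell}{\ln(n+1)}.$$

For the points $s_k$ we use the standard argument for projections onto nested sets. Put $f_{n+1}:=F(x^*)$. For $k\le n$, the vector $f_{k+1}$ belongs to the convex set $\{f:(s,f)\in\Omega_k\text{ for some }s\}$, whose point of least norm is $f_k$. By (2.1),
$$\|f_{k+1}\|^2\ge\|f_k\|^2+\|f_{k+1}-f_k\|^2 .$$
Moreover, by Lemma 3.1(a),
$$\langle f_{k+1},z(s_k)-s_k\rangle=\langle f_{k+1},z(s_k)-c\rangle\ge0,$$
where the inequality comes from Step 2 if $k<n$ and from (A1) if $k=n$. Comparing with Lemma 3.1(b) for $(s_k,f_k)$, we get $\|f_{k+1}-f_k\|\ge r(s_k)$. Summation gives $\sum_kr(s_k)^2\le G_*^2$, and so $\min_kr(s_k)\le G_*/\sqrt n$. □

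**Corollary 3.4.** *The upper bound in (1.2) holds for all $N\ge4$.*

*Proof.* Take $n=\lfloor(N-1)/3\rfloor$, and let $\varepsilon$ be the right side of (1.2). Then $n\ge N/6$ and $(n+1)^3\ge N$, so Theorem 3.3 applies with the required bound. □

## 4. Worst-case examples

In this section we construct instances that match Theorem 3.3. Replacing $X$, $F$, $K$ by $\lambda X$, $\lambda F(\cdot/\lambda)$, $\lambda K(\cdot/\lambda)$ multiplies $G$ and the residuals by $\lambda$ and preserves both Lipschitz constants. We may therefore take $G=2$.

In the example, an accurate point must contain $n$ hidden signs. The map $K$ is arranged so that a query discloses these signs only up to the first one that it guesses wrongly.

**Example 4.1.** Given $N\ge4$ and $\ell>0$, set
$$n=4N,\qquad\Lambda=\sum_{l=1}^n\frac1l,\qquad a=\frac19\min\Big\{\frac\ell\Lambda,\frac1{\sqrt n}\Big\},$$
$$\eta=3a\Lambda,\qquad\delta=\frac a{4n},\qquad M=\lceil256n^4\Lambda^2\rceil .$$
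Since $\Lambda\le2\sqrt n$, we have $a\sqrt n\le1$, $\eta\le1$ and $3\eta\le\ell$.

Let $W=(\mathbb R^M)^n$, and write $w^{(l)}$ for the $l$-th block of $w\in W$. On $\mathcal H=\mathbb R^n\times\mathbb R^n\times W\times\mathbb R$ define
$$F(u,v,w,t)=(v,-u,0,1),\qquad x_0=0.$$
The linear part of $F$ is skew-symmetric and has norm one.

The hidden data are $\sigma\in\{-1,1\}^n$ and unit vectors $g_1,\dots,g_n\in W$, with $g_l$ supported in the $l$-th block. For $1\le i\le n$ and $0\le j\le n$ put
$$b_i=\Lambda^{-1/2}\sum_{l=1}^i\rho_{i-l}g_l,\qquad q_j=2a\Lambda^{1/2}\sum_{l=j+1}^n\rho_{l-j-1}g_l .$$
By Lemma 2.2,
$$\|b_i\|\le1,\qquad\|q_j\|\le2a\Lambda,\qquad q_n=0,\qquad\langle b_i,q_j\rangle=\begin{cases}2a&\text{if }j<i,\\0&\text{if }j\ge i.\end{cases}\tag{4.1}$$
Define $\varphi=\max_{0\le j\le n}\varphi_j$, where
$$\varphi_j(v,w)=a\sum_{l\le j}\sigma_lv_l+a\sum_{l>j}|v_l|+\langle q_j,w\rangle+(n-j)\delta\|w\|.$$
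The function $\varphi$ is convex, vanishes at the origin and is $\eta$-Lipschitz in $w$. With $Y=\{(u,v,w):\|u\|_\infty\le a,\ \|v\|\le1,\ \|w\|\le1\}$, let
$$X=\{(u,v,w,t):(u,v,w)\in Y,\ \varphi(v,w)\le t\le2\}.$$

It remains to define $K$ at an arbitrary $x=(u,v,w,t)\in\mathcal H$. For $1\le k\le n$ let
$$Z_k(w)=\operatorname{span}\{g_1,\dots,g_k\}+[0,1]w,\qquad\chi_k(u)=\max\Big\{0,\min_{l\le k}\sigma_lu_l\Big\},$$
$$\psi_k^w(v',w')=\inf_{\zeta\in Z_k(w)}\big\{\varphi(v',\zeta)+\eta\|w'-\zeta\|\big\}.$$
Thus $\psi_k^w$ is the McShane extension, in the second variable, of the restriction of $\varphi$ to $\mathbb R^n\times Z_k(w)$. Finally, put
$$\Phi_x=\max\Big\{\varphi,\ \max_{1\le k\le n}\big(\psi_k^w-2\eta\chi_k(u)\big)\Big\},$$
$$K(x)=\{(u',v',w',t'):(u',v',w')\in Y,\ \Phi_x(v',w')\le t'\le2\}.$$

**Lemma 4.2.** *Example 4.1 satisfies (A1)–(A4) with $G=2$ and $x^*=(a\sigma,0,0,0)$. Moreover, $\operatorname{diam}X\le5$.*

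*Proof.* Each $\psi_k^w$ is convex, being a partial infimum of a jointly convex function over a convex set. The Lipschitz property of $\varphi$ gives
$$\varphi(v',w')\le\psi_k^w(v',w')\le\varphi(v',w')+2\eta\operatorname{dist}(w',Z_k(w)).\tag{4.2}$$
So $K(x)$ is a compact convex subset of $X$. Since $0,w\in Z_k(w)$, we have $\Phi_x(0,0)=0$ and $\Phi_x(v,w)=\varphi(v,w)$. The first equality shows that $x^*$ and $x_0$ lie in every $K(x)$. The second gives (A3).

For $y=(u',v',w',t')\in X$,
$$\langle F(x^*),y-x^*\rangle=t'-a\langle\sigma,v'\rangle=t'-\varphi_n(v',w')\ge0 .$$
This proves (A1). It also shows that $t'\in[-1,2]$, so $\operatorname{diam}X\le\sqrt{4+4+4+9}<5$. The operator $F$ is monotone and $\|F\|^2\le3$ on $X$, which gives (A2).

For (A4), let $\tilde x=(\tilde u,\tilde v,\tilde w,\tilde t)$. The expression minimized in $\psi_k^w$ is $2\eta$-Lipschitz in $\zeta$, and $d_H(Z_k(w),Z_k(\tilde w))\le\|w-\tilde w\|$. Also, $\chi_k$ is $1$-Lipschitz. Therefore
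$$\sup|\Phi_x-\Phi_{\tilde x}|\le2\eta\big(\|w-\tilde w\|+\|u-\tilde u\|\big)\le3\eta\|x-\tilde x\|\le\ell\|x-\tilde x\|.$$
Taking $\zeta=0$ shows that $\Phi_{\tilde x}\le a\sqrt n+\eta\le2$ on $Y$. So a point of $K(x)$ can be moved into $K(\tilde x)$ by raising its last coordinate by at most $\ell\|x-\tilde x\|$. The same holds with $x$ and $\tilde x$ exchanged. □

Next we show that one wrong sign forces a large residual, whether or not the point is feasible.

**Lemma 4.3.** *If $x=(u,v,w,t)\in\mathcal H$ and $\sigma_iu_i\le a/2$ for some $i$, then $r(x)\ge a/44$.*

*Proof.* Take the least such $i$, and let $e_i$ be the $i$-th coordinate vector of $\mathbb R^n$. We first claim that, for all $(v',w')$ and $\kappa\ge0$,
$$\varphi(v'-\kappa\sigma_ie_i,\ w'-\kappa b_i)\le\varphi(v',w')-\tfrac34a\kappa.\tag{4.3}$$
Indeed, the norm term of each $\varphi_j$ increases by at most $n\delta\kappa=a\kappa/4$. By (4.1), the other terms change by exactly $-a\kappa$ if $j\ge i$, and by at most $a\kappa-2a\kappa$ if $j<i$. For $k\ge i$, the set $Z_k(w)$ is invariant under translation along $b_i$. Hence (4.3) also holds with $\psi_k^w$ in place of $\varphi$.

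Write $r=r(x)$ and $z=z(x)=(u',v',w',t')$. We may assume that $r<a/4$. Put
$$y^\circ=(a\sigma,-\sigma_ie_i,-b_i,-\tfrac34a),\qquad\kappa=a/8,$$
$$y=(1-\kappa)z+\kappa y^\circ=:(u'',v'',w'',t'').$$
We verify that $y\in K(x)$. Convexity gives $(u'',v'',w'')\in Y$ and $t''\le2$, so it remains to bound each term of $\Phi_x(v'',w'')$ by $t''=(1-\kappa)t'-\frac34a\kappa$.

By (4.3), convexity and $\varphi(0,0)=0$,
$$\varphi(v'',w'')\le(1-\kappa)\varphi(v',w')-\tfrac34a\kappa\le t''.$$
For $k\ge i$, the same argument and $\chi_k\ge0$ give
$$\psi_k^w(v'',w'')-2\eta\chi_k(u)\le(1-\kappa)\big(\psi_k^w(v',w')-2\eta\chi_k(u)\big)-\tfrac34a\kappa\le t''.$$
For $k<i$ we have $\chi_k(u)>a/2$, while $\|w''-w\|\le r+2\kappa\le a/2$. Then (4.2) gives
$$\psi_k^w(v'',w'')-2\eta\chi_k(u)\le\varphi(v'',w'')\le t''.$$
Thus $y\in K(x)$.

By (2.1), $\langle F(x),y^\circ-z\rangle\ge-r\|y^\circ-z\|$. The four components of $y^\circ-z$ have norms at most $2,2,2,3$, so $\|y^\circ-z\|\le5$. Since $\|F(z)-F(x)\|\le r$, we obtain
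$$\langle F(z),y^\circ-z\rangle\ge-10r.$$
On the other hand, $\langle F(z),x^*-z\rangle\le0$ by (A1) and monotonicity. Therefore
$$\langle F(z),y^\circ-z\rangle\le\langle F(z),y^\circ-x^*\rangle=\sigma_iu_i'-\tfrac34a\le r-\tfrac a4 .$$
The two estimates give $11r\ge a/4$. □

To describe what a query reveals, define a truncated set $K^{[k]}(x)$ by making two changes in the construction of $K(x)$. Replace $\varphi$ by $\max_{j\le k}\varphi_j$ in the definition of each $\psi_p^w$, and replace $\Phi_x$ by
$$\max_{1\le p\le k}\big(\psi_p^w-2\eta\chi_p(u)\big).$$
This formula evaluates $\varphi_0,\dots,\varphi_k$ only at points whose second variable lies in $Z_k(w)$. Consequently, **$K^{[k]}(x)$ is determined by $x$, by $\sigma_l$ and $g_l$ for $l\le k$, and by the numbers $\langle w,g_l\rangle$ for $l>k$.**

**Lemma 4.4.** *Let $\gamma=1/(16n\Lambda)$. If $\sigma_ku_k\le0$ and $|\langle w,g_l\rangle|\le\gamma\|w^{(l)}\|$ for all $l>k$, then $K(x)=K^{[k]}(x)$.*

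*Proof.* We have $\chi_k(u)=0$, and $\varphi\le\psi_p^w\le\psi_k^w$ for $p\ge k$. So the term $\varphi$ and all terms with index above $k$ may be removed from $\Phi_x$. It remains to show that $\varphi_j\le\varphi_k$ on $\mathbb R^n\times Z_k(w)$ for $j>k$.

Let $\zeta\in Z_k(w)$. For $l>k$, the block $\zeta^{(l)}$ is a multiple of $w^{(l)}$, so $|\langle\zeta,g_l\rangle|\le\gamma\|\zeta^{(l)}\|$. For $j\ge k$, the vector $q_j$ is a combination of these $g_l$. The Cauchy–Schwarz inequality gives
$$|\langle q_j,\zeta\rangle|\le2a\Lambda\gamma\|\zeta\|=\tfrac12\delta\|\zeta\|.$$
The part of $\varphi_j$ that depends on the first variable is nonincreasing in $j$. Hence, for $j>k$,
$$\varphi_j(v',\zeta)-\varphi_k(v',\zeta)\le\delta\|\zeta\|-(j-k)\delta\|\zeta\|\le0.\qquad\square$$

**Theorem 4.5.** *Let $N\ge4$ and $G,\ell>0$. For every $N$-query method there is an instance satisfying (A1)–(A4) on which, with probability at least $1/2$, every queried point and the returned point have residual at least*
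$$\frac G{2400}\min\Big\{\frac\ell{\ln N},\frac1{\sqrt N}\Big\}.$$
*The instance has dimension $O(N^5\ln^2N)$ and $\operatorname{diam}X\le5G/2$. Its operator is affine and $1$-Lipschitz, with skew-symmetric linear part.*

*Proof.* Take $G=2$. In Example 4.1, draw $\sigma$ and the $g_l$ independently and uniformly. The initial information given to the method does not depend on these choices. Fix the random seed of the method. We may assume that it makes exactly $N$ queries, and we regard its output as the $(N+1)$-st point.

Consider the following simulated run, starting with $k_0=0$. When the method produces its $s$-th point $x^s=(u^s,v^s,w^s,t^s)$, examine the indices $k_{s-1}+1,k_{s-1}+2,\dots$ in order. Let $k_s$ be the first one with $\sigma_ku_k^s\le0$. If there is none, abort. Otherwise, if $s\le N$, answer with $K^{[k_s]}(x^s)$. The behaviour of the method on answers that fit no instance may be defined arbitrarily.

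We first bound the probability of aborting. If the index $k$ is examined for the point $x^s$, let $\xi_k$ be the indicator of $\sigma_k=-\operatorname{sgn}u_k^s$, where $\operatorname{sgn}0=1$. If it is never examined, let $\xi_k$ be the indicator of $\sigma_k=-1$. Whether $k$ is examined, and for which point, is determined by $g_1,\dots,g_n$ and $\sigma_1,\dots,\sigma_{k-1}$. Hence the $\xi_k$ are independent fair bits.

An examined index with $\xi_k=1$ ends the search for the current point. If the run aborts, all $n=4N$ indices have been examined and at most $N$ searches have ended successfully. So $\sum_k\xi_k\le N$. This sum has mean $2N$ and variance $N$, and Chebyshev's inequality bounds the probability of aborting by $1/N\le1/4$.

Next, call $l$ *exposed* if, for some answered query $s$,
$$l>k_s\quad\text{and}\quad|\langle w^s,g_l\rangle|>\gamma\|(w^s)^{(l)}\|.$$
Fix $\sigma$ and all the hidden vectors except $g_l$. As long as $k_{s-1}<l$, the point $x^s$ depends on $g_l$ only through $\langle w^1,g_l\rangle,\dots,\langle w^{s-1},g_l\rangle$. Apply Lemma 2.3 to the $l$-th blocks of these queries, followed by zero vectors. It shows that $l$ is exposed with probability at most $N/(M\gamma^2)$. Some index is therefore exposed with probability at most $nN/(M\gamma^2)\le1/4$.

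With probability at least $1/2$, the run does not abort and no index is exposed. On this event, Lemma 4.4 and induction on $s$ show that the simulated run is the true run. Each of its $N+1$ points satisfies $\sigma_{k_s}u^s_{k_s}\le0$, and so has residual at least $a/44$ by Lemma 4.3.

This holds for every seed. By Fubini's theorem, there is one choice of $\sigma,g_1,\dots,g_n$ for which all $N+1$ residuals are at least $a/44$ with probability at least $1/2$ over the seed. Finally, $\Lambda\le1+\ln(4N)\le3\ln N$ and $\sqrt n=2\sqrt N$. Hence
$$\frac a{44}\ge\frac1{1188}\min\Big\{\frac\ell{\ln N},\frac1{\sqrt N}\Big\}\ge\frac G{2400}\min\Big\{\frac\ell{\ln N},\frac1{\sqrt N}\Big\}.$$
The remaining assertions follow from Lemma 4.2 and $\dim\mathcal H=2n+nM+1$. □

Combining Theorem 4.5 with Corollary 3.4 gives the following.

**Corollary 4.6.** *Both inequalities in (1.2) hold for $N\ge4$. Consequently, for such $N$, a guaranteed expected residual of at most $\varepsilon$ requires*
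$$N\ge\min\Big\{\exp\frac{G\ell}{4800\,\varepsilon},\ \Big(\frac G{4800\,\varepsilon}\Big)^2\Big\},$$
*and it can be attained whenever*
$$N\ge\min\Big\{\exp\frac{3\pi G\ell}{\varepsilon},\ \Big(\frac{3\pi G}{\varepsilon}\Big)^2\Big\}.$$

**Remark 4.7.** Each update of the inertial projection-like method in [3] uses $F$ and one constraint set, taken at the extrapolated point. Theorem 4.5 therefore applies to $N$ such updates, started at $x_0$, for every choice of inertial parameters, step sizes and line search. It also applies to anchored variants, and to methods that solve an exact variational inequality on each set received.

If $\ell\ge\ln N/\sqrt N$, all these methods have worst-case expected residual at least $G/(4800\sqrt N)$. For a constant $K$ with the same Lipschitz constant of $F$ and the same diameter bound, the method of [5] achieves $O(G/N)$.

**Remark 4.8.** The map in Example 4.1 does not have the form $K(x)=\prod_iK_i(x_{-i})$ that arises from a game. This cannot be avoided: a map of that form with values in $X$ that satisfies (A1) and (A3) is constant on $X$.

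Indeed, for $x\in X$ the product set $K(x)$ contains $x$ and $x^*$, so it contains $(x_i,x^*_{-i})$. Applying (A3) at this point gives $x_i\in K_i(x^*_{-i})$. Thus $X=K(x^*)$ is a product, and (A3) then forces $K(x)=X$ for every $x\in X$. Sets that move on $X$ can therefore occur under these assumptions only for general QVIs.

## 5. Conclusion

Under (A1)–(A4), with the constraints accessed through $K$, the best dimension-free residual after $N\ge4$ evaluations has order $G\min\{\ell/\ln N,N^{-1/2}\}$. Randomization changes this by at most a constant factor. Slow motion of the constraint sets makes the accuracy $G\ell$ available after two evaluations, but it does not improve the exponent $1/2$ for any fixed $\ell>0$. This limits every acceleration of the projection-like method within that model.

We have not determined the optimal rate in low dimension or for merely pseudo monotone operators. Nor have we determined the cost of the upper bound when individual projections and evaluations of $F$ are also counted.
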